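# A Sharp Threshold for the ν-Trick in Image Reconstruction by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tsuda and Rätsch remove block noise by a linear program in which a parameter $\nu$ controls a $\lambda$-weighted average of the area and boundary length of the updated region. Their two-sided bound uses two different boundary scores and requires $\lambda<1/(D+2)$, where $D$ is the maximal number of neighbors of a pixel. For solutions with positive tolerance, we strengthen this bound and extend it to every $\lambda$ by a sharp correction term. Our main result is that, for $\lambda\le 1/(D+1)$ and almost every image, a *single* explicit score determines $\nu N$ up to $(1+\lambda D)(J+1)$, where $N$ is the number of pixels and $J$ the number of basis vectors. For $D\ge2$, no score has smaller worst-case slack. For $D\ge4$ the threshold is also optimal: if $1/(D+1)<\lambda<1$, every score has slack of order $N$ for some neighborhood relations and bases. A small change of the penalty restores a slack of order $J+1$, for fixed $D$, every $\lambda$ and almost every image.

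**Index Terms**—Image reconstruction, block noise, linear programming, $\nu$-trick, total variation.

## I. INTRODUCTION

When only part of an image is corrupted, a denoising method should locate that part and leave the rest alone. Tsuda and Rätsch [1] do both with one linear program (LP), which moves the image close to a subspace of admissible images by a sparse correction. A second penalty, with weight $\lambda$, favors corrections that form blocks. The regularization parameter $\nu$ has a geometric meaning, obtained by the $\nu$-trick for support vector machines [2].

Proposition 2 of [1] places $\nu N$ between two weighted averages of area and boundary length. We know of no later improvement, and it leaves three questions open. First, its two boundary scores can differ by a multiple of $N$. Second, its slack contains the number of "crucial" pixels, which is suspected in [1] to be related to $J$. Third, one of its inequalities needs $\lambda<1/(D+2)$, and it is remarked there, without proof, that this condition can be weakened. With four neighbors the condition is $\lambda<1/6$, whereas the reconstruction displayed in [1] uses $\lambda=1/2$.

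This paper addresses all three questions. As in [1], we consider solutions whose tolerance $\epsilon$ is positive. Section II gives bounds for every $\lambda$ and every image. Section III replaces the two scores by one, with optimal slack, for $\lambda\le1/(D+1)$ and almost every image. Section IV shows that, for $D\ge4$ and $\lambda<1$, this is the exact range in which a slack independent of $N$ is possible on all neighborhood relations. Section V removes the restriction on $\lambda$ by modifying the LP.

Some of our tools are classical. Reading $\nu$ as a sum of Lagrange multipliers comes from [2]. Bounding the number of exactly fitted observations by the number of parameters is familiar from quantile regression [3]. The penalty in Section V is the hypergraph total variation of Hein *et al.* [4], and the use of level sets for such penalties follows Bach [5]. The penalty of [1] needs a further argument, because it is nonsmooth also where one value is the midpoint of two others.

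## II. THE ν-TRICK FOR ARBITRARY BLOCK WEIGHTS

### A. The Linear Program

Let $x\in\mathbb R^N$ be the image, and let the basis vectors be the columns of $T\in\mathbb R^{N\times J}$. The neighborhood relation $G$ is symmetric, with $n\notin G(n)$ and $1\le|G(n)|\le D$. For $\lambda\in[0,1]$ put

$$R(\alpha)=(1-\lambda)\|\alpha\|_1+\lambda\sum_n\gamma_n,\qquad \gamma_n=\max_{m\in G(n)}|\alpha_n-\alpha_m|.$$

For $\nu>0$, the extended LP of [1] is equivalent to

$$\min_{\alpha,\beta,\epsilon}\ R(\alpha)+\nu N\epsilon\quad\text{subject to}\quad \|x+\alpha-T\beta\|_\infty\le\epsilon. \tag{1}$$

Throughout, a *solution* is an optimal point with $\epsilon>0$. It need not be unique.

Set $\sigma_n=1$ if $(x+\alpha-T\beta)_n=-\epsilon$, set $\sigma_n=-1$ if this entry is $\epsilon$, and set $\sigma_n=0$ otherwise. A pixel with $\sigma_n\neq0$ is *active*. An active pixel is

- *crucial* if $\alpha_n=0$,
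- *regular* if $\sigma_n\alpha_n>0$,
- *reversed* if $\sigma_n\alpha_n<0$.

Thus the constraint keeps a regular correction from shrinking and a reversed correction from growing. Let $N_c$ and $N_r$ count the crucial and reversed pixels, and let $N_p$ count the nonzero entries of $\alpha$.

The scores of [1] are as follows. The score $S^+$ counts the pixels $n$ with a neighbor $m$ such that exactly one of $\alpha_n,\alpha_m$ vanishes, and adds twice the number of pixels with a neighbor of opposite sign. The score $S^-$ counts the zero pixels with a nonzero neighbor and the nonzero pixels with only zero neighbors, and adds twice the number of pixels with a neighbor of opposite sign and none of equal sign. Proposition 2 of [1] states

$$(1-\lambda)N_p+\lambda S^-\le\nu N\le(1-\lambda)N_p+\lambda S^++2N_c, \tag{2}$$

where the right inequality assumes $\lambda<1/(D+2)$. (It is printed there as strict, but equality can occur when $N_c=0$.)

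### B. Optimality Conditions

By LP duality, a feasible point with $\epsilon>0$ is optimal if and only if there is a subgradient $u\in\partial R(\alpha)$ with

$$T^\top u=0,\qquad u_n=\sigma_n|u_n|\ \text{ for all }n,\qquad \|u\|_1=\nu N. \tag{3}$$

Here $u_n$ is the difference of the multipliers of the two constraints at pixel $n$, at most one of which is active.

If $\gamma_n>0$, let $M(n)=\{m\in G(n):|\alpha_n-\alpha_m|=\gamma_n\}$ be the set of *farthest neighbors*. Write $\omega_{nm}=\operatorname{sgn}(\alpha_n-\alpha_m)$, with $\operatorname{sgn}0=0$, and let $e_n$ be the unit vectors. The subgradients of $R$ are the vectors

$$u=(1-\lambda)s+\lambda\sum_n g^n,$$

where $|s_n|\le1$, $s_n=\operatorname{sgn}\alpha_n$ whenever $\alpha_n\ne0$, and

$$g^n=\sum_{m\in M(n)}w_{nm}\,\omega_{nm}(e_n-e_m)\qquad\text{if }\gamma_n>0.$$

The *weights* $w_{nm}$ are nonnegative and sum to one for each $n$. If $\gamma_n=0$, then $g^n$ is any convex combination of the vectors $\pm(e_n-e_m)$, $m\in G(n)$.

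Each coordinate of $u$ receives contributions from at most $D+1$ of the $g^n$, and their entries lie in $[-1,1]$. Put

$$U=1+\lambda D,\qquad V=\max\{0,(D+2)\lambda-1\}.$$

Then

$$|u_n|\le U,\qquad \operatorname{sgn}(\alpha_n)u_n\ge1-(D+2)\lambda\quad\text{if }\alpha_n\neq0. \tag{4}$$

In particular, $|u_n|\le V$ at a reversed pixel. The second inequality is a dual form of Lemma 1 in [1].

### C. Bounds for Every λ

Define

$$S=\sum_{n:\gamma_n>0}\ \min_{m\in M(n)}|\operatorname{sgn}\alpha_n-\operatorname{sgn}\alpha_m|,$$

and define $\bar S$ with the maximum in place of the minimum.

*Proposition 1:* For every $\lambda\in[0,1]$, every image and every solution of (1), we have $S^-\le S\le\bar S\le S^+$ and

$$(1-\lambda)N_p+\lambda S\le\nu N\le(1-\lambda)N_p+\lambda\bar S+UN_c+2VN_r. \tag{5}$$

For $\lambda\le1/(D+2)$ we have $V=0$ and $U<2$, so (5) strengthens both sides of (2).

*Proof:* The three classes counted by $S^-$ are disjoint. A pixel in one of the first two contributes 1 to $S$. For a pixel in the third, all farthest neighbors have the opposite sign, so it contributes 2. Hence $S^-\le S$. A pixel contributing 1 or 2 to $\bar S$ is counted at least that often in $S^+$, so $\bar S\le S^+$.

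Take $u$ as in (3). Since $\operatorname{sgn}$ is nondecreasing, $\omega_{nm}(\operatorname{sgn}\alpha_n-\operatorname{sgn}\alpha_m)=|\operatorname{sgn}\alpha_n-\operatorname{sgn}\alpha_m|$. Therefore $\langle u,\operatorname{sgn}\alpha\rangle$ lies between $(1-\lambda)N_p+\lambda S$ and $(1-\lambda)N_p+\lambda\bar S$. By (3),

$$\nu N-\langle u,\operatorname{sgn}\alpha\rangle=\sum_{n\text{ crucial}}|u_n|+2\sum_{n\text{ reversed}}|u_n|.$$

Now apply (4). ■

The coefficient $2V$ cannot be reduced. Let $1/(D+2)<\lambda<1$, and choose $P$ pixels with $D$ neighbors each whose closed neighborhoods $G[n]=G(n)\cup\{n\}$ are disjoint. Let $\alpha$ be 1 at these pixels and 2 elsewhere, and take a subgradient with $g^n=0$ whenever $\gamma_n=0$. Then $u_n=-V$ at the chosen pixels, $u_n>0$ elsewhere, and $\sum_nu_n=(1-\lambda)N$.

For $x=-\alpha-\operatorname{sgn}u$ and any $T$ with $T^\top u=0$, the point $(\alpha,0,1)$ satisfies (3) with

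$$\nu N=(1-\lambda)N+2VP,\qquad N_p=N,\quad N_r=P,\quad S^+=N_c=0.$$

So the upper bound in (5) is attained. On a pixel grid $P$ can be proportional to $N$. Thus the right inequality in (2) fails for all these $\lambda$, and a larger range requires a different score.

## III. A SINGLE SCORE FOR BLOCK NOISE

### A. Preliminaries

We first specify the exceptional images. Call $x$ *generic* if $Lx$ lies outside the column space of $[LT,\ Lv]$ for every $v\in\{0,\pm1\}^N$ and every matrix $L$ with entries in $\{0,\pm1,\pm2\}$ whose rows are linearly independent and more than $J+1$ in number. Such an $L$ is surjective, and the column space has dimension at most $J+1$. The nongeneric images therefore form a finite union of proper subspaces. This null set depends only on $T$.

*Lemma 1:* Let $x$ be generic and let $(\alpha,\beta,\epsilon)$ be feasible with $\epsilon>0$. Then $\alpha$ satisfies at most $J+1$ independent homogeneous linear equations that involve only active pixels and have coefficients in $\{0,\pm1,\pm2\}$.

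*Proof:* On active pixels, $\alpha=T\beta-x-\epsilon\sigma$. Hence $L\alpha=0$ gives $Lx=LT\beta-\epsilon L\sigma$. ■

In particular, $N_c\le J+1$ for generic images and every $\lambda$, which confirms the relation suspected in [1].

We now define the score. A *level* is the set of all pixels at which $\alpha$ takes a given nonzero value. A level is *reversed* if it contains a reversed pixel and no regular pixel. Let $N_g$ be the total number of pixels in reversed levels, and put

$$\tau_n=\begin{cases}-\operatorname{sgn}\alpha_n&\text{if $n$ lies in a reversed level},\\ \operatorname{sgn}\alpha_n&\text{otherwise.}\end{cases}$$

Note that $\tau_n$ depends only on the value $\alpha_n$, and that $\tau_n=\sigma_n$ at every regular pixel.

For $m\in M(n)$, we say that the pair $(n,m)$ *draws $n$ inward* if $\alpha_n(\alpha_n-\alpha_m)>0$, and that it *draws $m$ inward* if $\alpha_m(\alpha_m-\alpha_n)>0$. Let $M^*(n)$ consist of those $m\in M(n)$ for which every pixel drawn inward by $(n,m)$ is regular.

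*Lemma 2:* Let $\lambda\le1/(D+1)$, and let $u$ satisfy (3) at a solution. Then $w_{nm}>0$ implies $m\in M^*(n)$. If $\lambda<1/(D+1)$, then $M^*(n)=M(n)$.

*Proof:* Suppose that $(n,m)$ draws $k\in\{n,m\}$ inward. By symmetry assume $\alpha_k>0$.

If $k=m$, then $g^n_m=w_{nm}$, and at most $D$ further vectors $g^j$ contribute at $m$. If $k=n$, then $g^n_n\ge2w_{nm}-1$. Also $g^m_n\ge0$, because $\alpha_m<\alpha_n$, and at most $D-1$ further vectors contribute at $n$. In both cases

$$u_k\ge1-(D+1)\lambda+\lambda w_{nm}.$$

The right side is positive under either hypothesis of the lemma. By (3), $k$ is then regular. ■

So for $\lambda\le1/(D+1)$ the set $M^*(n)$ is nonempty whenever $\gamma_n>0$, and we may define

$$\Phi=(1-\lambda)(N_p-2N_g)+\lambda\sum_{n:\gamma_n>0}b_n,\qquad b_n=\min_{m\in M^*(n)}\omega_{nm}(\tau_n-\tau_m). \tag{6}$$

This is a weighted average of a signed area and a signed boundary length. It is computed from the primal solution alone. For $\lambda<1/(D+2)$, every updated pixel is regular by (4), and $\Phi$ is simply $(1-\lambda)N_p+\lambda S$.

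### B. The Optimal ν-Property

By a *score* we mean from now on any real function of $G$, $T$, $\lambda$, $x$ and the solution, without access to $\nu$. A score $\Psi$ has *slack* $C$ if $\Psi\le\nu N\le\Psi+C$ for all generic images, all $\nu$ and all solutions. The following is our main result.

*Proposition 2:* Let $0\le\lambda\le1/(D+1)$.

1) For every generic image, every $\nu$ and every solution of (1),

$$\Phi\le\nu N\le\Phi+(1+\lambda D)(J+1). \tag{7}$$

2) Let $D\ge2$, and suppose that $G$ has $J+1$ pixels with $D$ neighbors each and disjoint closed neighborhoods. Then there is a basis $T$ for which no score has slack less than $(1+\lambda D)(J+1)$.

The slack in (7) is less than $2(J+1)$, however large the image or the boundary of the occlusion is.

*Proof:* For the first part, we charge the difference $\nu N-\Phi$ to three kinds of pixels and then show that there are at most $J+1$ of them in total.

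Take $u$ as in (3). Call a reversed pixel *mixed* if its level contains a regular pixel, and let $N_m$ count the mixed pixels. The only active pixels with $\tau_n\ne\sigma_n$ are the crucial and the mixed ones. Hence (3) and (4) give

$$0\le\nu N-\langle u,\tau\rangle\le UN_c+2VN_m. \tag{8}$$

Let $\bar b_n$ be the maximum corresponding to the minimum $b_n$ in (6). We have $\langle s,\tau\rangle=N_p-2N_g$. If $\gamma_n=0$, then $\tau$ is constant on $G[n]$ and $\langle g^n,\tau\rangle=0$. Otherwise $b_n\le\langle g^n,\tau\rangle\le\bar b_n$ by Lemma 2. Therefore

$$0\le\langle u,\tau\rangle-\Phi\le\lambda\sum_{n:\gamma_n>0}(\bar b_n-b_n). \tag{9}$$

Call $n$ *skew* if $\bar b_n>b_n$, and let $N_s$ count the skew pixels. Since $\tau$ depends only on the value of $\alpha$, a skew pixel has $m,m'\in M^*(n)$ with values on opposite sides of $\alpha_n$. Thus

$$2\alpha_n=\alpha_m+\alpha_{m'},\qquad \bar b_n-b_n=|\tau_m+\tau_{m'}-2\tau_n|.$$

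If $\alpha_n=0$, then $m$ and $m'$ are both drawn inward and hence regular. This gives $\tau_m+\tau_{m'}=0=\tau_n$, a contradiction. So $\alpha_n\ne0$.

Suppose that $\alpha_n>0$ and $\alpha_m>\alpha_n>\alpha_{m'}$; the negative case is symmetric. The pair $(n,m)$ draws $m$ inward, and $(n,m')$ draws $n$ inward. So $m$ and $n$ are regular, $\tau_m=\tau_n=1$, and

$$0<\bar b_n-b_n=1-\tau_{m'}\le2.$$

We claim that either $\alpha_{m'}=0$ or the level of $m'$ contains an active pixel $m''$. If $\alpha_{m'}<0$, then $m'$ is drawn inward and is itself active. If $\alpha_{m'}>0$, then $\tau_{m'}\ne1$ shows that its level is reversed, so it contains an active pixel. This proves the claim.

Since $V\le\lambda$ and $2\lambda\le U$, adding (8) and (9) yields

$$0\le\nu N-\Phi\le U(N_c+N_m+N_s). \tag{10}$$

Let $\mathcal C$ be the set of crucial, mixed and skew pixels. These classes are disjoint, because skew pixels are regular. Assign to each $n\in\mathcal C$ one equation in $z\in\mathbb R^N$:

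- if $n$ is crucial, $z_n=0$;
- if $n$ is mixed, $z_n=z_{n'}$, where $n'$ is a regular pixel in its level;
- if $n$ is skew, $2z_n=z_m+z_{m''}$, with the last term omitted when $\alpha_{m'}=0$.

In the last equation $|\alpha_m|>|\alpha_n|$. All the equations involve only active pixels and hold for $z=\alpha$.

We prove that they are independent by a maximum principle. It suffices to show that no nonzero $z$ supported on $\mathcal C$ satisfies them. Suppose that one does. Among the pixels maximizing $|z_n|$, choose one with $|\alpha_n|$ largest. It is not crucial. If it is mixed, replace it by $n'$, which has the same values of $z$ and $\alpha$ and so also lies in $\mathcal C$. The chosen pixel $n$ is now skew. Its equation forces $|z_m|=|z_n|$, while $|\alpha_m|>|\alpha_n|$. This contradicts the choice of $n$.

Lemma 1 now gives $|\mathcal C|\le J+1$, and (7) follows from (10).

For the second part, call the given pixels $n_0,\dots,n_J$. Let $T$ have the columns $e_{n_j}-e_{n_{j-1}}$, and put $v=\sum_je_{n_j}$. For $x$ near $-v$, let $\epsilon$ be the mean of the numbers $-x_{n_j}$, and choose $\beta$ with $(T\beta)_{n_j}=x_{n_j}+\epsilon$ for all $j$. Then $(0,\beta,\epsilon)$ is feasible and $\sigma=v$.

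For each $j$ and each $m\in G(n_j)$ take

$$g^{n_j}=e_{n_j}-\frac1D\sum_{k\in G(n_j)}e_k,\qquad g^m=e_{n_j}-e_m,\qquad s_{n_j}=1,\qquad s_m=\frac{\lambda(1+1/D)}{1-\lambda},$$

and set all other $g^n$ and $s_n$ to zero. This is allowed, since $s_m\le(D+1)/D^2\le1$. The resulting subgradient is $Uv$. The set $\partial R(0)$ is convex and contains 0, so (3) shows that the same point is optimal for every $\nu N\in(0,U(J+1)]$. This holds on an open set of images, which contains generic ones. Every score therefore has slack at least $U(J+1)$. ■

## IV. BEYOND THE THRESHOLD

Above $1/(D+1)$, inactive pixels can link many active pixels in one long linear equation. A single coincidence can then absorb a fixed fraction of the range of $\nu$.

*Proposition 3:* In each of the following settings, for every $J\le N-2$ there are a basis $T$ and a nonempty open set of images, each of which has one solution that is optimal for all $\nu$ in an interval of length $\delta$.

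1) Any $D\ge4$ and $1/(D+1)<\lambda<1$, with suitable neighborhood relations on arbitrarily large numbers $N$ of pixels, and $\delta=\delta(\lambda)>0$.

2) $\lambda=1/2$, the $3\times(4K+1)$ grid with the 4-neighbor relation for any $K\ge1$, and $\delta=1/30$.

Consequently, in these settings every score has slack at least $\delta N$.

*Proof:* We first give a criterion that turns a segment of subgradients into an open set of examples.

Let $\alpha^0$ have no zero entry, and suppose that $\gamma_n>0$ and $|M(n)|\le2$ for all $n$. A *tie* is a pixel with two farthest neighbors $m,m'$. To it we attach the linear form

$$L_n(z)=\omega_{nm}(z_n-z_m)-\omega_{nm'}(z_n-z_{m'}),$$

with the signs taken at $\alpha^0$.

*Lemma 3:* Let the weights at $\alpha^0$ be affine functions of $t$ in an open interval $I$, and let $u(t)$ be the corresponding subgradient. Suppose that a set $F$ of pixels has the following properties.

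(a) For $n\in F$, $u_n(t)=0$ on $I$. For $n\notin F$, there is $\sigma_n\in\{\pm1\}$ with $\sigma_nu_n(t)\ge0$ on $I$.

(b) The affine function $\|u(t)\|_1$ has nonzero slope.

(c) Each pixel of $F$ occurs in exactly two forms $L_n$. Joining two ties whenever their forms share a pixel of $F$ gives a connected graph.

If $T^\top u(t)=0$ on $I$, then every image in some nonempty open set has a solution that is optimal for all the values $\nu N=\|u(t)\|_1$, $t\in I$.

*Proof:* Put $\sigma_n=0$ on $F$ and $x^0=-\alpha^0-\sigma$. Given $x$, set $\beta=0$ and $\alpha_n=-x_n-\epsilon\sigma_n$ for $n\notin F$. Consider the equations $L_n(\alpha)=0$, one per tie, in the unknowns $\epsilon$ and $(\alpha_k)_{k\in F}$. At $x^0$ they are solved by $\epsilon=1$ and $\alpha=\alpha^0$.

This system has full row rank. Indeed, a dependence among its rows is a vector $\mu$ such that $\sum_n\mu_nL_n$ vanishes at every $e_k$, $k\in F$, and at $\sigma$. By (c), the first requirement leaves at most a one-dimensional space of vectors $\mu$. The derivative $u'$, viewed as a linear form, is a combination of the $L_n$. It meets the first requirement by (a), and $\langle u',\sigma\rangle\ne0$ by (b). Hence $\mu=0$.

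For $x$ near $x^0$, the system therefore has a solution $(\alpha,\epsilon)$ near $(\alpha^0,1)$. The signs and the farthest neighbors are unchanged, so $u(t)\in\partial R(\alpha)$. The constraints on $F$ hold strictly, and the others are active with signs $\sigma_n$. Thus (3) holds for every $t\in I$. ■

The vectors $u(t)$ span at most two dimensions, so a suitable $T$ exists for every $J\le N-2$. It remains to construct $\alpha^0$ and the weights.

Put $\kappa=(1-\lambda)/\lambda$ and write

$$u_n=\lambda\operatorname{sgn}(\alpha^0_n)(\kappa-f_n).$$

The number $f_n$ is obtained by a simple rule. Each weight $w_{nm}$ contributes at both $n$ and $m$. It contributes $-w_{nm}$ at a pixel that the pair draws inward, and $+w_{nm}$ otherwise.

*Construction for part 1).* Here $0<\kappa<D$. Define

$$d=\lfloor\kappa\rfloor+1,\qquad\theta=d-\kappa,\qquad \ell=\lfloor1/\theta\rfloor+1,\qquad\rho=\ell\theta-1.$$

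Then $1\le d\le D$, $\ell\ge2$, $0<\rho\le\theta\le1$ and $(\ell-1)\theta\le1$.

An *arm of height $h$* is a path $a_1,c_1,a_2,\dots,c_{\ell-1},a_\ell$. Its *head* is $a_1$ and its *tail* is $a_\ell$. Every $a_i$ has value $h$. The pixel $c_i$ has value $(i+2)h$ if $h>0$, and $(i+3)h$ if $h<0$.

Arrange $4K$ arms in a cycle, with the heights $2,4,-4,-2$ repeated $K$ times. Join the heads of consecutive arms of opposite sign by an edge. Join the tails of consecutive arms of equal sign through a new *midpoint* pixel, of value $3$ or $-3$ according to that sign. Let $F$ be the set of all pixels $a_i$.

Finally, attach $|p|$ leaves to each pixel of $F$, where $p=d-3$ at the tails of height $\pm2$ and $p=d-2$ elsewhere. These leaves have the value $h+\frac12\operatorname{sgn}(ph)$. Since $D\ge4$, no pixel has more than $D$ neighbors. The number of pixels is $N=KN_0$, where $N_0$ depends only on $\lambda$.

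The ties are the pixels $c_i$, the midpoints and the positive heads. Apart from the positive heads, $a_i$ has the unique farthest neighbor $c_{\min(i,\ell-1)}$. The ties and the pixels of $F$ occurring in their forms alternate around one cycle, so (c) holds.

For $0<t<\rho/2$, put $y=2t$ on positive arms and midpoints, and $y=t$ on negative ones. Choose the weights at the ties as follows.

- A positive head puts $t$ on the adjacent negative head and $1-t$ on $c_1$.
- The pixel $c_i$ puts $i\theta-y$ on $a_{i+1}$ and the rest on $a_i$.
- A midpoint puts $\rho-y$ on the tail of height $\pm4$ and the rest on the tail of height $\pm2$.

All these weights lie in $(0,1)$. Without the leaves, the values of $f$ on $F$ are:

| Pixel | Value of $f$ without leaves |
|---|---|
| positive head | $(1-2t)+(1-\theta+2t)=2-\theta$ |
| negative head | $1-t+(1-\theta+t)=2-\theta$ |
| $a_i$ with $1<i<\ell$ | $1+((i-1)\theta-y)+(1-i\theta+y)=2-\theta$ |
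| tail of height $\pm4$ | $1+((\ell-1)\theta-y)-(\rho-y)=2-\theta$ |
| tail of height $\pm2$ | $1+((\ell-1)\theta-y)+(1-\rho+y)=3-\theta$ |

The leaves add $p$. Hence $f=d-\theta=\kappa$ on $F$, so $u(t)$ vanishes there.

Outside $F$, only two kinds of entries depend on $t$. At the pixel $c_1$ of a positive arm, $\kappa-f$ is positive and has slope $-1$. At a midpoint,

$$\kappa-f=\kappa+1-2\rho+2y.$$

On some interval $I=(0,t_0)$ depending only on $\lambda$, this expression has one constant sign $\zeta\in\{\pm1\}$ at all midpoints. This proves (a).

Each period has two positive arms and one midpoint of each sign. The slope of $\|u(t)\|_1$ is therefore $\lambda K(6\zeta-2)$, which is $4\lambda K$ or $-8\lambda K$. So (b) holds, and Lemma 3 proves part 1) with $\delta=4\lambda t_0/N_0$.

*Construction for part 2).* Now $\kappa=1$. Number the columns $j=0,\dots,4K$, and give the middle pixel of column $j$ the value $10(j+1)$. The other two pixels exceed it by the following amounts.

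| $j \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| top | 100 | 1 | 100 | 1 |
| bottom | 14 | 8 | 2 | 1 |

For $j>0$, the farthest neighbors lie in these directions.

| $j \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| top | left | right | left | right |
| middle | up | left and right | up | left and right |
| bottom | left | up | right | right |

In column 0, the farthest neighbor of the top and bottom pixels is the middle pixel, and that of the middle pixel is the top pixel.

Let $F$ consist of the middle pixels with even $j$, $0<j<4K$. The ties are the middle pixels with odd $j$, so (c) holds. For $t\in I=(1/2,1)$, let a tie put weight $t$ on its right neighbor if $j\equiv1$, and $1-t$ if $j\equiv3\pmod4$.

On $F$ we get $f=2-t-(1-t)=1=\kappa$. At the remaining middle pixels,

$$\kappa-f=\begin{cases}1-2t,&j\equiv1\pmod 4,\\ 2t,&j\equiv3\pmod 4,\\ t-3,&j=0,\\ 1-t,&j=4K.\end{cases}$$

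These have constant signs on $I$, and the entries in the other rows do not depend on $t$. Thus (a) holds. The slope of $\|u(t)\|_1$ is $(4K-2)/2>0$, which gives (b). Since $N=12K+3$, Lemma 3 yields an interval of $\nu$ of length $(2K-1)/(24K+6)\ge1/30$. ■

## V. DENOISING BY HYPERGRAPH TOTAL VARIATION

Both constructions use pixels whose largest upward and downward differences compete in one maximum. We can avoid this competition by charging the two separately. Replace $\gamma_n$ by $\gamma_n^++\gamma_n^-$, subject to

$$\gamma_n^\pm\ge0,\qquad -\gamma_n^-\le\alpha_m-\alpha_n\le\gamma_n^+\quad\text{for all }m\in G(n).$$

This adds one variable per pixel. The resulting LP is (1) with the penalty

$$R^\circ(\alpha)=(1-\lambda)\|\alpha\|_1+\lambda\sum_n\Big(\max_{m\in G[n]}\alpha_m-\min_{m\in G[n]}\alpha_m\Big).$$

The sum is the total variation [4] of the hypergraph of closed neighborhoods. We have $R\le R^\circ\le2R$, and $R^\circ=R$ on corrections that take only two values.

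Let $m^+(n)$ and $m^-(n)$ attain the maximum and the minimum over $G[n]$. With $\tau$ and $N_g$ as in Section III, define

$$\Phi^\circ=(1-\lambda)(N_p-2N_g)+\lambda\sum_n\big(\tau_{m^+(n)}-\tau_{m^-(n)}\big).$$

If no level is reversed, the last sum is the number of inner and outer boundary pixels of $\{\alpha>0\}$ plus the corresponding number for $\{\alpha<0\}$.

*Proposition 4:* For every $\lambda\in[0,1]$, every generic image, every $\nu$ and every solution of the modified LP,

$$\Phi^\circ\le\nu N\le\Phi^\circ+\max\{U,2V\}\,(J+1).$$

*Proof:* Conditions (3) hold with $u\in\partial R^\circ(\alpha)$. Now $g^n$ is a convex combination of vectors $e_m-e_{m'}$, where $m$ maximizes and $m'$ minimizes $\alpha$ over $G[n]$. It is supported on $G[n]$ and has entries in $[-1,1]$, so (4) and (8) remain valid.

Since $\tau$ depends only on the value of $\alpha$, every such $g^n$ satisfies $\langle g^n,\tau\rangle=\tau_{m^+(n)}-\tau_{m^-(n)}$. Hence $\langle u,\tau\rangle=\Phi^\circ$.

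The equations assigned to crucial and mixed pixels in the proof of Proposition 2 are independent, because each contains a variable that occurs in no other. Lemma 1 gives $N_c+N_m\le J+1$, and (8) completes the proof. ■

## VI. CONCLUDING REMARKS

For $D\ge4$ and $0\le\lambda<1$, the LP of Tsuda and Rätsch admits a score whose slack is bounded independently of $N$, over all neighborhood relations of degree at most $D$ and all bases of a fixed size, if and only if $\lambda\le1/(D+1)$. In that range the optimal worst-case slack is exactly $(1+\lambda D)(J+1)$. For larger weights, one can use the bounds of Proposition 1 for the original LP, or the single score of Proposition 4 for the modified one. These results concern the meaning of $\nu$; we have not compared the reconstruction quality of the two programs.

A particular neighborhood relation may allow a larger range than the worst case. On 4-neighbor grids we have proved the single-score property for $\lambda\le1/5$ and its failure at $\lambda=1/2$. The exact range for these grids remains open.

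## REFERENCES

[1] K. Tsuda and G. Rätsch, "Image reconstruction by linear programming," *IEEE Trans. Image Processing*, vol. 14, no. 6, pp. 737–744, 2005. Preliminary version in *Advances in Neural Information Processing Systems*, vol. 16.

[2] B. Schölkopf, A. Smola, R. Williamson, and P. Bartlett, "New support vector algorithms," *Neural Computation*, vol. 12, pp. 1207–1245, 2000.

[3] R. Koenker and G. Bassett, "Regression quantiles," *Econometrica*, vol. 46, no. 1, pp. 33–50, 1978.

[4] M. Hein, S. Setzer, L. Jost, and S. S. Rangapuram, "The total variation on hypergraphs – learning on hypergraphs revisited," in *Advances in Neural Information Processing Systems*, vol. 26, 2013, arXiv:1312.5179.

[5] F. Bach, "Shaping level sets with submodular functions," in *Advances in Neural Information Processing Systems*, vol. 24, 2011, pp. 10–18, arXiv:1012.1501.
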